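\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E\,}
\newcommand{\Pb}{\mathbf P}
\newcommand{\D}{\mathbb D}
\newcommand{\B}{\mathbb B}
\newcommand{\I}{\mathbb I}
\newcommand{\A}{\mathcal A}
\newcommand{\El}{\mathcal E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[The optimal cost function]{The optimal cost function for transport estimates in the multidimensional central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $F$ belong to Zaitsev's class $\A_d(\tau)$, defined by a bound on the third derivatives of the logarithmic Laplace transform in the complex ball of radius $1/\tau$. We show that $\xi$ with distribution $F$ can be coupled with a Gaussian vector $\eta$ of the same mean and covariance so that
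$$
\E(1+|\xi-\eta|/\tau)^{(9-d)/2}\exp\{|\xi-\eta|/\tau\}\le c(d).
$$
The covariance is arbitrary. Up to a constant factor, this is the largest nondecreasing cost function that is bounded uniformly over the class. The result extends Zaitsev's one-dimensional theorem to all dimensions and sharpens it for $d=1$.
\end{abstract}

\keywords{inequalities, transport distance, exponential moments, cumulants, central limit theorem}

\maketitle

\section{Introduction}

A sum of many small independent terms can often be coupled with a Gaussian variable so that their difference has the size of a single term, however large the sum is. One then wants to know how fast the tail of this difference can be made to decay. We answer this question exactly, in every dimension, for a class of distributions that includes sums of bounded independent vectors.

The class $\A_d(\tau)$, $\tau>0$, was introduced by Zaitsev \cite{Z86}. A distribution $F$ on $\R^d$ with covariance operator $\D$ belongs to it if the function
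$$
\varphi(z)=\log\int e^{\la z,x\ra}F\{dx\},\qquad \varphi(0)=0,
$$
is defined and analytic for $z\in\mathbf C^d$, $|z|\tau<1$, and satisfies there
\begin{equation}\label{class}
|d_ud_v^2\varphi(z)|\le\tau\,|u|\,\la\D v,v\ra\qquad\text{for all }u,v\in\R^d.
\end{equation}
Here $|\cdot|$ is the Euclidean norm and $d_u$ is the derivative along $u$. Let $\Phi_F$ be the Gaussian distribution with the mean and covariance of $F$. For a cost function $\psi\ge0$ put
$$
K_\psi(F,\tau)=\inf_\pi\int\psi(|x-y|/\tau)\,d\pi(x,y),
$$
where $\pi$ runs over the couplings of $F$ and $\Phi_F$.

The main theorem of Zaitsev \cite{Z25} states that, for $d=1$ and $F\in\A_1(\tau)$,
\begin{equation}\label{old}
\inf_\pi\int\exp\{|x-y|/c\tau\}\,d\pi(x,y)\le c
\end{equation}
with an unspecified absolute constant $c$. That paper raises the question of a multidimensional version. We prove such a version, with the best constant in the exponent and the best power factor in front of the exponential. Put
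$$
\psi_d(t)=(1+t)^{(9-d)/2}\,e^{t},\qquad t\ge0.
$$

Throughout, $c,c_1,c_2,\dots$ are positive constants that depend only on $d$, and $c$ may change from one occurrence to the next. We write $X\ll Y$ or $X=O(Y)$ for $|X|\le cY$. Dependence on a further parameter is indicated as in $c(\delta)$, $\ll_\delta$, $O_\delta$. All $o(\cdot)$ terms are uniform in $F$.

\begin{theorem}\label{T1}
Let $d\ge1$, $\tau>0$ and $F\in\A_d(\tau)$, with an arbitrary covariance operator. Then $K_{\psi_d}(F,\tau)\le c$, where $c$ depends only on $d$.
\end{theorem}

\begin{theorem}\label{T2}
Let $d\ge1$ and $\tau>0$.

{\rm a)} For a nondecreasing $\psi:[0,\infty)\to[0,\infty)$,
$$
\sup_{F\in\A_d(\tau)}K_\psi(F,\tau)<\infty\quad\text{if and only if}\quad\sup_{t\ge0}\frac{\psi(t)}{\psi_d(t)}<\infty.
$$

{\rm b)} For every nondegenerate $\D$ there is $F\in\A_d(\tau)$ with covariance $\D$ such that $K_\psi(F,\tau)=\infty$ whenever $\psi(t)=e^{\lambda t}$, $\lambda>1$.
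\end{theorem}

In particular, for $d=1$ the integrand in \eqref{old} can be replaced by $(1+|x-y|/\tau)^4\exp\{|x-y|/\tau\}$, and the power $4$ cannot be raised. For purely exponential costs the theorems give the following.

\begin{corollary}\label{C}
For $\psi(t)=e^{\lambda t}$, $\lambda>0$, the quantity $K_\psi(F,\tau)$ is bounded on $\A_d(\tau)$ if and only if either $\lambda<1$, or $\lambda=1$ and $d\le9$.
\end{corollary}

By Jensen's inequality, the Wasserstein distance between $F$ and $\Phi_F$ associated with the Orlicz function $e^{|x|}-1$ is therefore $O(\tau)$ in every dimension. This is the generalization proposed in \cite{Z25}. We do not track the dependence of the constants on $d$. The optimality statements concern the whole class $\A_d(\tau)$, not its subclasses, and the examples that determine the power $(9-d)/2$ have small covariance.

\section{Properties of the classes $\A_d(\tau)$ and earlier results}

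The following facts can be found in \cite{Z86,Z25}. The class $\A_d(\tau)$ is closed under shifts and convolutions, and a linear map multiplies $\tau$ by at most its norm. Sums of independent centered vectors that are bounded by $\tau$, or satisfy Bernstein's condition with parameter $\tau$, have distributions in $\A_d(c\tau)$. So Theorem~\ref{T1} applies to them. For $d=1$ the class is equivalent, up to a constant factor in $\tau$, to the class given by the cumulant condition of Statulevi\v cius.

For some distributions the exponent becomes numerical. If $F$ is infinitely divisible and its L\'evy measure is concentrated on the unit ball, then the left side of \eqref{class} is at most $e^{1/\tau}|u|\la\D v,v\ra$. Hence $F\in\A_d(1.77)$, and some coupling satisfies $\E\exp\{0.56\,|\xi-\eta|\}\ll1$.

Zaitsev \cite{Z86} proved a Prokhorov-type estimate on $\A_d(\tau)$. For each $\lambda>0$ it gives a coupling with $\Pb\{|\xi-\eta|>\lambda\}\le Cd^2\exp\{-\lambda/Cd^2\tau\}$, where $C$ is absolute. The coupling depends on $\lambda$, so no exponential moment follows directly. In dimension one, \eqref{old} was preceded by the result of Rio \cite{Rio} for identically distributed summands. It is closely related to the quantile inequalities of Koml\'os, Major and Tusn\'ady, surveyed in \cite{MZ}.

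Power costs for sums of independent terms were treated by Bobkov \cite{Bob} for $d=1$, and by Bonis \cite{Bon} and Fang and Koike \cite{FK} for general $d$. Fang, Su, Wang and Wang \cite{FSWW} recently obtained $W_2\le4\tau\sqrt d$ for summands bounded by $\tau$ and any covariance, and Ruan \cite{Ruan} obtained coordinatewise bounds within one coupling. These multidimensional results have explicit dependence on $d$, which ours lacks. They do not cover the class $\A_d(\tau)$ or identify the admissible exponential costs.

We now record the consequences of \eqref{class} that will be used. Let $\tau=1$, let $F=\mathcal L(\xi)$ have mean zero, and let $\D$ be nondegenerate. Put $\sigma(v)=\la\D v,v\ra^{1/2}$. By polarization,
\begin{equation}\label{tri}
|\varphi'''(z)[u,v,w]|\le|u|\,\sigma(v)\,\sigma(w),\qquad u,v,w\in\R^d,\quad|z|<1.
\end{equation}
The form is symmetric, so we may choose which argument is measured in the Euclidean norm. If $u,k,v$ are real, $|u|=1$, $\zeta\in\mathbf C$ and $|\zeta|+|k|<1$, then
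\begin{equation}\label{hess}
|\varphi''(\zeta u+ik)[v,v]-\sigma^2(v)|\le(|\zeta|+|k|)\,\sigma^2(v).
\end{equation}
For real $h$, $|h|<1$, put
$$
N(h)=\nabla\varphi(h)-\D h=\int_0^1(1-s)\,\varphi'''(sh)[h,h,\cdot\,]\,ds.
$$
Then
\begin{equation}\label{tay}
|\varphi(h)-\tfrac12\sigma^2(h)|\le\tfrac16|h|\,\sigma^2(h),\qquad|\D^{-1/2}N(h)|\le\tfrac12|h|\,\sigma(h).
\end{equation}
As in \cite{Z86,Z25}, we use the Cram\'er transform: $\overline\xi(h)$ has distribution $e^{\la h,x\ra-\varphi(h)}F\{dx\}$, with mean $\nabla\varphi(h)$.

\section{Proof of Theorem \ref{T1}}

We may assume that $\tau=1$ and $\E\xi=0$. We may also assume that $\D$ is nondegenerate: otherwise pass to its range and note that $\psi_d$ decreases in $d$.

We first transport a smoothed version of $F$ to the Gaussian law along a heat flow, a construction that goes back to \cite{OV,KM}. This map may move some points too far. Lemma~\ref{Lmap} shows that each such point is close to a region of much higher Gaussian density. Lemmas~\ref{Llow} and~\ref{Lend} then let us give both the point and its image new partners. The resulting error in the Gaussian marginal is removed by a bounded displacement.

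\subsection*{Smoothing}
Let $\sigma_1^2\le\dots\le\sigma_d^2$ be the eigenvalues of $\D$, and let $A=100d$. Divide them into blocks by cutting wherever $\sigma_{i+1}>A\sigma_i$. Let $\Pi_j$ be the spectral projection of the $j$th block and $s_j$ its least eigenvalue, so that $s_1<s_2<\cdots$. For $t\ge1$ put
$$
\B=\sum_js_j^{-1}\D\,\Pi_j,\qquad\D_t=\D+t\B,\qquad\Delta_t=(\det\D_t)^{-1/2}.
$$
These operators commute, $\I\le\B\le c\,\I$, and $\Delta_1\le t^{d/2}\Delta_t$. Let $\gamma_t$ be the centered Gaussian density with covariance $t\B$, and put
$$
p_t=F*\gamma_t,\qquad\varphi_t(h)=\varphi(h)+\tfrac t2\la\B h,h\ra.
$$
If $G=\mathcal L(\overline\xi(h)-\nabla\varphi(h))$ and $q=G*\gamma_t$, then
\begin{equation}\label{tilt}
p_t(y)=e^{\varphi_t(h)-\la h,y\ra}\,q(y-\nabla\varphi_t(h)).
\end{equation}

\begin{lemma}\label{Lloc}
Let $0<\delta\le1/5$, $t\ge1$ and $h=\lambda u$, where $|u|=1$ and $0\le\lambda\le1-\delta$.

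{\rm a)} $\sup q\ll_\delta\Delta_t$.

{\rm b)} If $t\ge c(\delta)$, then $q(0)\gg\Delta_t$ and $\nabla\log q(0)=\D_t^{-1/2}e_1+e_2$, where $|e_1|\ll_\delta t^{-1/2}$ and $|e_2|\ll_\delta e^{-c\delta^2t}$.

{\rm c)} If $|s|\le\sqrt\delta$ and $Q=\min_k\{\sigma^2(k+su)+t|k|^2\}$, then
$$
\Big|\int e^{is\la u,w\ra}\gamma_t(w)\,G\{dw\}\Big|\ll_\delta\Delta_t\,\big(e^{-c\delta Q}+e^{-c\delta^2t}\big).
$$
\end{lemma}

\begin{proof}
For $|s|\le\sqrt\delta$ and $|k|\le\delta/5$ we have $|\lambda+is|+|k|\le1-\delta/5$. Taylor's formula and \eqref{hess} give, for the characteristic function of $G$,
\begin{equation}\label{cf}
|\widehat G(k+su)|\le\exp\{-\delta\,\sigma^2(k+su)/10\}.
\end{equation}
Majorize the indicator of a unit ball by an integrable nonnegative function with spectrum in $\{|k|\le\delta/5\}$, as in Esseen's concentration inequality. This shows that every unit ball has $G$-measure
$$
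\ll_\delta\int_{|k|\le\delta/5}|\widehat G(k)|\,dk\ll_\delta\Delta_1.
$$

Let $\chi$ be smooth and even, $0\le\chi\le1$, with $\chi=1$ for $|k|\le\delta/10$ and $\chi=0$ for $|k|\ge\delta/5$. Integration by parts shows that the inverse Fourier transform of $(1-\chi)\widehat\gamma_t$ and its gradient are $O_\delta(e^{-c\delta^2t}(1+|w|)^{-d-1})$. Summing over unit balls, we get
\begin{multline}\label{inv}
\int e^{is\la u,w\ra}\gamma_t(x-w)\,G\{dw\}\\
=(2\pi)^{-d}\int e^{-i\la k,x\ra}\chi(k)\,\widehat\gamma_t(k)\,\widehat G(k+su)\,dk+O_\delta(\Delta_te^{-c\delta^2t}).
\end{multline}
The gradient in $x$ of the remainder obeys the same bound. Now a) follows from \eqref{cf}. So does c): half of the exponent in the bound for $\widehat\gamma_t(k)|\widehat G(k+su)|$ gives $e^{-c\delta Q}$, and the other half integrates to $O_\delta(\Delta_t)$.

For b), put $\Sigma=\varphi_t''(h)$, so that $\delta\D_t\le\Sigma\le2\D_t$. By \eqref{tri}, \eqref{cf} and the inequality $|k|\le t^{-1/2}|\D_t^{1/2}k|$, on the support of $\chi$ we have
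$$
\big|\widehat\gamma_t(k)\widehat G(k)-e^{-\la\Sigma k,k\ra/2}\big|\le t^{-1/2}\,|\D_t^{1/2}k|^3\exp\{-\delta\,|\D_t^{1/2}k|^2/10\}.
$$
Use \eqref{inv} with $s=0$, $x=0$. This difference contributes $O_\delta(\Delta_tt^{-1/2})$ to $q(0)$ and to $\D_t^{1/2}\nabla q(0)$. For large $t$ the Gaussian term contributes $\gg\Delta_t$ to $q(0)$. By symmetry it contributes nothing to $\nabla q(0)$.
\end{proof}

Define
$$
\ell_t(y)=\log\frac{c_1\Delta_t}{p_t(y)},\qquad\rho(y)=\sqrt{2\ell_1(y)},\qquad p=p_1=c_1\Delta_1e^{-\rho^2/2}.
$$
By \eqref{tilt} and Lemma~\ref{Lloc}a), we can fix $c_1$ so that $\ell_t\ge1$ and
\begin{equation}\label{up}
\la h,y\ra\le\ell_t(y)+\varphi_t(h)\qquad\text{for }y\in\R^d,\quad|h|\le4/5,\quad t\ge1.
\end{equation}
The derivative bounds in the next lemma are elementary cases of the estimates of Hamilton \cite{Ham} and of Li and Yau \cite{LY}.

\begin{lemma}\label{Llev}
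For $t\ge1$,
\begin{gather}
|\D_t^{-1/2}y|\le\sqrt{2\ell_t(y)}+2\ell_t(y)/\sqrt t,\label{rad}\\
|\nabla\ell_t|\ll\sqrt{\ell_t/t},\qquad\ell_t''\le(t\B)^{-1}.\label{grad}
\end{gather}
Moreover, $|\nabla\rho|\ll1$, and $\int e^{\alpha\rho^2/2}p\,dy\ll_\alpha1$ for every $\alpha<1$.
\end{lemma}

\begin{proof}
Let $z=\D_t^{-1/2}y\ne0$ and $b=\min\{\sqrt{2\ell_t},\frac45\sqrt t\}$. Taking $h=b\,\D_t^{-1/2}z/|z|$ in \eqref{up} and using \eqref{tay}, we get $|z|\le\ell_t/b+b/2+b^2/(6\sqrt t)$. This implies \eqref{rad}.

Let $n$ have density $\gamma_t$ and be independent of $\xi$. Conditionally on $\xi+n=y$, the vector $(t\B)^{-1}n$ has mean $\nabla\ell_t(y)$ and covariance $(t\B)^{-1}-\ell_t''(y)$. Also
$$
\E\big[e^{\la\B^{-1}n,n\ra/4t}\,\big|\,\xi+n=y\big]=2^{d/2}p_{2t}(y)/p_t(y)\ll e^{\ell_t(y)}.
$$
With Jensen's inequality this gives \eqref{grad}, and hence $|\nabla\rho|\ll1$. Finally, by \eqref{rad} the set $\{\ell_1\le r\}$ has volume $O(r^d/\Delta_1)$. So the set $\{r-1<\ell_1\le r\}$ has $p$-measure $O(r^de^{-r})$.
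\end{proof}

\subsection*{The first transport map}
For $y\in\R^d$ let $y_t$ solve
$$
\dot y_t=\tfrac12\B\,\nabla\ell_t(y_t),\qquad y_1=y.
$$
The vector field is smooth and, by \eqref{grad}, grows at most linearly. So the solution exists for all $t\ge1$. The heat equation for $p_t$ is the continuity equation of this field, so the flow carries $p$ to $p_t$, and
$$
\frac d{dt}\log p_t(y_t)=-\tfrac12\operatorname{tr}(\B\,\ell_t''(y_t))\ge-\frac d{2t}.
$$
Put $z_t=\D_t^{-1/2}y_t$ and $k_t=\D_t^{-1}y_t$. Since $\Delta_t$ decreases, we obtain, with $\rho=\rho(y)$,
\begin{equation}\label{crude}
\begin{gathered}
\ell_t(y_t)\le\tfrac12\rho^2+\tfrac d2\log t,\\
|y_t-y|\ll\sqrt{t\,(\rho^2+\log t)},\qquad|y_t-\D^{1/2}z_t|\ll\sqrt t\,|z_t|.
\end{gathered}
\end{equation}

\begin{lemma}\label{Lcore}
Let $M\ge1$. Suppose that $|z_{t_0}|\le r$ and $1\le r\le M\sqrt{t_0}$, and that $\theta=|k_{t_0}|+t_0^{-1/2}$ is small enough in terms of $d$ and $M$. Then $z_\infty=\lim z_t$ exists, and
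$$
|z_\infty-z_{t_0}|\ll_M\theta r,\qquad|\D^{1/2}(z_\infty-z_{t_0})|\le r^2/4+c.
$$
\end{lemma}

\begin{proof}
Put $\omega(t)=|z_t-z_{t_0}|/r$, and consider $t\ge t_0$ up to the first time when $\omega=\sqrt\theta$. Then $|z_t|\le2r\le2M\sqrt t$ and $|k_t|\le\theta+M\omega(t)$.

On the ball $|h|\le1/2$ the function $\varphi_t(h)-\la h,y_t\ra$ has Hessian at least $\D_t/2$. Its gradient at $k_t$ is $N(k_t)$, and $|\D_t^{-1/2}N(k_t)|\le|k_t||z_t|/2$ by \eqref{tay}. Hence it has a critical point $h$ in the ellipsoid
\begin{equation}\label{saddle}
|\D_t^{1/2}h-z_t|\le3\,|k_t|\,|z_t|,
\end{equation}
on which $|h|\le(1+6M)|k_t|\le1/2$. At this point $y_t=\D_th+N(h)$. By \eqref{tilt}, $\nabla\ell_t(y_t)=h-e$, where $e=\nabla\log q(0)$ is described by Lemma~\ref{Lloc}b) with $\delta=1/5$.

Put $a_j(t)=(s_j/(s_j+t))^{1/2}$ and $m_j=-\dot a_j$. Then $\int_0^\infty m_j\,dt=1$, and differentiation gives
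\begin{equation}\label{ode}
\dot z_t=\tfrac12\B\,\D_t^{-1/2}(h-k_t-e)=-\sum_jm_j\,\Pi_j\D^{-1/2}N(h)-\tfrac12\B\,\D_t^{-1/2}e.
\end{equation}
By \eqref{tay} and \eqref{saddle},
$$
|\dot z_t|\ll_Mr\,(\theta+\omega)\sum_jm_j+t^{-3/2}.
$$
Gronwall's lemma yields $\omega\ll_M\theta$. For small $\theta$ the value $\sqrt\theta$ is therefore never reached, $\dot z_t$ is integrable, and the first estimate holds. Also $\D_t^{1/2}h=z_{t_0}+O_M(\theta r)$, so that $\sigma(h)\le|\D_t^{1/2}h|\le2r$.

Now multiply \eqref{ode} by $\D^{1/2}$. The term containing $e$ has norm
$$
\ll\sum_j\frac{\sqrt{s_j}}{(s_j+t)\sqrt t}+e^{-ct},
$$
and its integral is $O(1)$. Let $v$ be a unit vector in the $j$th block. Write $h=h'+h''$, where $h'=\sum_{i\le j}\Pi_ih$. The gap after the $j$th block gives $|h''|\,\sigma(v)\le\sigma(h)/A$. By \eqref{tri},
$$
|\varphi'''[v,h,h]|\le|\varphi'''[v,h',h']|+|\varphi'''[h'',v,h''+2h']|\le\sigma^2(h')+8r^2/A.
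$$
Since $\sigma(\Pi_ih)=a_i|\Pi_i\D_t^{1/2}h|$, it follows, with $a_0=0$, that
$$
|\Pi_jN(h)|\le\tfrac12a_j^2\,|\Pi_jz_{t_0}|^2+2r^2a_{j-1}^2+4r^2/A+O_M(\theta r^2).
$$
We have $\int_0^\infty m_ja_j^2\,dt=1/3$ and, for $j\ge2$,
$$
\int_0^\infty m_ja_{j-1}^2\,dt\le\int_0^\infty m_j\sqrt{s_{j-1}/t}\,dt=\sqrt{s_{j-1}/s_j}\le1/A.
$$
Summation over $j$ gives
$$
|\D^{1/2}(z_\infty-z_{t_0})|\le r^2\big(\tfrac16+6d/A+O_M(\theta)\big)+c\le r^2/4+c.\qedhere
$$
\end{proof}

Let $\El(r)=\{\D^{1/2}z:|z|\le r\}$. This ellipsoid has support function $r\sigma(\cdot)$.

\begin{lemma}\label{Lmap}
The limit $T(y)=\lim z_t$ exists for every $y$, and $T$ carries $p$ to the standard Gaussian law. With $\rho=\rho(y)$,
\begin{equation}\label{Tb}
|T(y)|\le\rho+c,\qquad|y-\D^{1/2}T(y)|\ll\rho^2.
\end{equation}
If $\rho$ is large enough in terms of $d$, then either $|y-\D^{1/2}T(y)|\le\rho^2/3$, or
\begin{equation}\label{bad}
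\dist\big(y,\El(\rho-\rho^{3/4})\big)\le\rho^{9/4}.
\end{equation}
\end{lemma}

\begin{proof}
Let $c_2$ be large. By \eqref{rad} and \eqref{crude}, Lemma~\ref{Lcore} applies with $M=1$, $t_0=c_2\rho^2$ and some $r\ll\rho$. This proves the existence of $T(y)$ and the second bound in \eqref{Tb}. It also applies with $M=1$, $t_0=c_2\rho^4$, $r=\rho+O(1)$ and $\theta\ll1/\rho$, which gives the first bound. The law of $T$ is the weak limit of the images of $p_t$ under $\D_t^{-1/2}$, which is standard Gaussian.

Suppose that $\rho$ is large and \eqref{bad} fails. For the rest of this proof write $v=v'+v''$, where $v''$ is the projection onto the eigenspaces with $\sigma_i>\rho^{9/8}$. Apply \eqref{up} with $t=1$ and with $h$ of length $\rho^{-1/8}$ directed along $y'$. This gives $|y'|\ll\rho^{17/8}$. Hence $y''\notin\El(\rho-\rho^{3/4})$.

Let $t_0=\varepsilon\rho^2$, where $\varepsilon\in(0,1)$ will be fixed below and $\rho$ is large in terms of $\varepsilon$. Put $a=|\D^{-1/2}y_{t_0}''|$ and $b=|\D_{t_0}^{-1/2}y_{t_0}'|$. By \eqref{crude}, $a\ge\rho-c\rho^{7/8}$. Choose $h=h'+h''$ so that
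$$
\sigma(h'')=\rho,\qquad|\D_{t_0}^{1/2}h'|\le\rho^{15/16},\qquad\la h,y_{t_0}\ra=\rho a+\rho^{15/16}b.
$$
Then $|h''|\le\rho^{-1/8}$ and $|h'|\le\varepsilon^{-1/2}\rho^{-1/16}$, so $|h|\le4/5$. By \eqref{tri},
$$
|\varphi'''[h,h,h]|\ll\sigma^2(h')+|h''|\,\sigma^2(h)\ll\rho^{15/8}.
$$
Therefore $\varphi_{t_0}(h)\le\rho^2/2+c\rho^{15/8}$, and \eqref{up} and \eqref{crude} give
$$
\rho a+\rho^{15/16}b\le\rho^2+c\rho^{15/8}.
$$
Thus $a\le\rho+c\rho^{7/8}$ and $b\ll\rho^{15/16}$. It follows that $|z_{t_0}|\le a+b\le\rho+o(\rho)$ and $|k_{t_0}|\le a\rho^{-9/8}+bt_0^{-1/2}=o(1)$. Lemma~\ref{Lcore} with $M=2\varepsilon^{-1/2}$ and \eqref{crude} now give
$$
|y-\D^{1/2}T(y)|\le\big(\tfrac14+c\sqrt\varepsilon+o(1)\big)\rho^2.
$$
It remains to fix $\varepsilon$ small in terms of $d$.
\end{proof}

\subsection*{New partners}
We need a classical consequence of the Poisson integral inequality (see \cite[Chapter III]{Koo}). If $X\ge0$ is a random variable, then
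\begin{equation}\label{poisson}
\E X\ge\frac1\pi\int_{\R}\frac{-\log|\E e^{isX}|}{s^2}\,ds.
\end{equation}
Indeed, $\E e^{-\zeta X}$ is analytic and bounded by one for $\operatorname{Re}\zeta>0$, and continuous up to the boundary. So for $a>0$
$$
-a\,\E X\le\log\E e^{-aX}\le\frac1\pi\int_{\R}\frac{a\log|\E e^{isX}|}{a^2+s^2}\,ds.
$$
Divide by $a$ and let $a\to0$.

In the next lemma, Cram\'er transforms alone would give the distance $(1+o(1))r^2/2$, which is not sufficient for Theorem~\ref{T1}. The gain comes from \eqref{poisson}.

\begin{lemma}\label{Llow}
There is $\kappa=\kappa(d)\in(0,1/100]$ with the following property. If $r$ is large enough in terms of $d$ and $x\in\El(r)$, then there is $y$ with
$$
\rho(y)\le r+c,\qquad|x-y|\le(1-\kappa)\,r^2/2.
$$
\end{lemma}

\begin{proof}
We shall fix $\delta\le1/100$ in terms of $d$, and then take $r$ large. Put $J(h)=\la h,\nabla\varphi(h)\ra-\varphi(h)$. For $\nu\ge0$, let $h_\nu$ minimize the strictly convex function $\varphi(h)-\la h,x\ra+\nu|h|^2/2$ on the ball $|h|\le1-\delta$. It is continuous in $\nu$ and tends to zero as $\nu\to\infty$. Take the largest $\nu$ for which $|h_\nu|=1-\delta$ or $J(h_\nu)=r^2/2$, and take $\nu=0$ if there is none. Put $h=h_\nu$, $J=J(h)$ and $m=\nabla\varphi(h)$. For all larger $\nu$ the minimizer is interior, so by continuity
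$$
x=m+\nu h,\qquad J\le r^2/2.
$$

Apply Lemma~\ref{Lloc} with this $h$ and with $t=r^2$. Let $W$ have the distribution $H\{dw\}=\gamma_t(w)\,G\{dw\}/q(0)$. Then
\begin{equation}\label{Wtail}
\E e^{c|W|^2/r^2}\le2^{d/2}(q*\gamma_t)(0)/q(0)\ll_\delta1.
\end{equation}
Let $C\subset\{|w|\le b\}$, $b\le r^2$, be a Borel set with $H\{C\}>0$. Some unit ball centered at a point $w\in C$ has $H$-measure $\gg r^{-2d}H\{C\}$. Its $G$-measure is $\gg\Delta_1r^{-2d}H\{C\}$, because $q(0)/\sup\gamma_t\gg t^{d/2}\Delta_t\ge\Delta_1$. The $F$-measure of the same ball shifted by $m$ is at least $e^{-J-b-1}$ times this. Hence
\begin{equation}\label{find}
\ell_1(m+w)\le J+b-\log H\{C\}+O(\log r)\qquad\text{for some }w\in C.
\end{equation}
By \eqref{Wtail}, a ball of radius $O_\delta(r)$ about the origin has $H$-measure at least $1/2$. Applying \eqref{find} to it proves the lemma when $|x-m|\le0.49\,r^2$.

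Suppose from now on that $a=|x-m|>0.49\,r^2$. Write $h=\lambda u$ with $\lambda>0$, $|u|=1$, and put $\sigma=\sigma(u)$, $f(s)=\varphi(su)$. Then $x-m=au$ and $a\le\sigma r-f'(\lambda)$. If $J=r^2/2$, then $f'(\lambda)=(r^2/2+f(\lambda))/\lambda$, and \eqref{tay} gives
$$
a\le\frac{(\lambda\sigma)^2}6-\frac{(r-\lambda\sigma)^2}{2\lambda}\le\max_b\Big\{\frac{b^2}6-\frac{(r-b)^2}2\Big\}=\frac{r^2}4.
$$
This is excluded, so $\lambda=1-\delta$. Put $\beta=\int_0^\lambda(f''(s)-(1-s)\sigma^2)\,ds$. The integrand is nonnegative by \eqref{hess}, and
\begin{equation}\label{abound}
a\le\sigma r-\tfrac12(1-\delta^2)\sigma^2-\beta\le(\tfrac12+\delta^2)\,r^2-\beta.
\end{equation}
Since $a>0.49\,r^2$, this forces $0.85\,r\le\sigma\le1.15\,r$ and $\beta\le0.011\,r^2$. Consequently
\begin{equation}\label{Jb}
J=\int_0^\lambda sf''(s)\,ds\le\sigma^2/6+\beta\le r^2/4.
\end{equation}

Write $u=u'+u''$, where $u''$ is the projection onto the eigenspaces with $\sigma_i>10\sigma$. Then $|u''|\le1/10$, and \eqref{tri} gives $|f'''|\le\sigma^2/10+\sigma(u')\sigma$. If $\sigma(u')\le\sigma/2$, then $\beta\ge\lambda^2\sigma^2/5>0.1\,r^2$, which is false. Hence, for all $k$ and all $s>0$,
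$$
s\sigma/2\le s\,\sigma(u')\le\sigma(k+su)+10\,\sigma|k|.
$$
For $\sqrt\delta/2\le s\le\sqrt\delta$ we thus have $Q\gg\delta r^2$ in Lemma~\ref{Lloc}c). Put $V=\la u,W\ra$. For these $s$ and large $r$,
$$
|\E e^{isV}|\le\varepsilon_r:=\exp\{-c_3\delta^2r^2\}.
$$

Let $b_0=c_3\delta^{3/2}r^2/4$. We claim that $\Pb\{V>b_0\}>\varepsilon_r$. Otherwise $X=(b_0-V)_+$ satisfies $|\E e^{isX}|\le3\varepsilon_r$ for the same $s$. Then \eqref{Wtail} and \eqref{poisson} give
$$
b_0+O_\delta(r)\ge\E X\ge\frac{c_3\delta^2r^2-\log3}{\pi\sqrt\delta},
$$
which is impossible for large $r$.

By \eqref{Wtail}, there is $c_4$ such that, for large $r$, the set
$$
C=\{w:\la u,w\ra>b_0,\ |w|\le c_4\delta r^2\}
$$
has $H\{C\}\ge\varepsilon_r/2$. Take $w\in C$ from \eqref{find} and put $y=m+w$. For small $\delta$, \eqref{Jb} gives $\ell_1(y)\le r^2/2$. By \eqref{abound},
$$
|x-y|=|au-w|\le a-\la u,w\ra+\frac{|w|^2}{2a}\le\big(\tfrac12+c\delta^2-\tfrac14c_3\delta^{3/2}\big)r^2.
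$$
The constants here do not depend on $\delta$, so a sufficiently small $\delta$ completes the proof.
\end{proof}

The power $(9-d)/2$ arises in the following lemma. Put $g_y(u)=\la u,y\ra-\frac34\sigma^2(u)$ and
$$
\Lambda(y)=\sup\big\{a\ge0:\ g_y(u)\ge a+\tfrac1{40}\sqrt a\,\sigma(u)\text{ for some unit vector }u\big\},
$$
where $\sup\varnothing=0$. It is immediate that $\Lambda(y+v)\le\Lambda(y)+|v|$.

\begin{lemma}\label{Lend}
$\E\psi_d(\Lambda(\xi))\ll1$.
\end{lemma}

\begin{proof}
For a unit vector $u$ put $V=\la u,\xi\ra$, $\sigma=\sigma(u)$ and $f(s)=\varphi(su)$. For $1/2\le s<1$,
$$
\E V^3e^{sV}=e^{f}\big(f'''+3f'f''+(f')^3\big)\ll\sigma^2(1+\sigma^2)^2e^{2\sigma^2/3}.
$$
The event $V<0$ contributes $O(\E V^2)=O(\sigma^2)$. Letting $s\uparrow1$, we obtain the same bound for $\E V_+^3e^V$. Define
$$
\Psi(y)=\int_{|u|=1}\sigma^{-2}(u)\,\la u,y\ra_+^3\,e^{g_y(u)}\,du,
$$
with surface measure (counting measure if $d=1$). Then
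$$
\E\Psi(\xi)\ll\int_{|u|=1}e^{-\sigma^2(u)/24}\,du\ll\int_{|w|\le1}e^{-\sigma^2(w)/24}\,dw\ll\Delta_1.
$$
It remains to show that $\Psi(y)\gg\Delta_1\psi_d(a)$ if $a=\Lambda(y)\ge2$.

By compactness the supremum defining $a$ is attained. Let $u_0$ be a corresponding unit vector, and let $\sigma_0=\sigma(u_0)$. Consider the vectors $v\perp u_0$ with $\la\D_1v,v\ra\le1/a$. Since $\D_1\ge\I$, eigenvalue interlacing shows that they fill a set of $(d-1)$-dimensional volume $\gg a^{-(d-1)/2}\Delta_1$. They satisfy $|v|^2+\sigma^2(v)\le1/a$. Put $u_\pm=(1-|v|^2)^{1/2}u_0\pm v$. As $\la u_0,y\ra\ge0$,
$$
\frac{g_y(u_+)+g_y(u_-)}2\ge(1-|v|^2)\,g_y(u_0)-\tfrac34\sigma^2(v)\ge a-1+\tfrac1{80}\sqrt a\,\sigma_0.
$$
At least one of $g_y(u_\pm)$ obeys this lower bound. At that point $\la u_\pm,y\ra\ge a/2$ and $\sigma^{-2}(u_\pm)\ge a(1+\sqrt a\,\sigma_0)^{-2}$, so the integrand of $\Psi$ is $\gg a^4e^a$. Therefore $\Psi(y)\gg\Delta_1a^{4-(d-1)/2}e^a$.
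\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\Omega$ be the set of those $y$ with $\rho(y)\ge\rho_0$ for which \eqref{bad} holds. The number $\rho_0$ will be large in terms of $d$, and the constants in Steps 1--3 do not depend on it. For $y\in\Omega$ write $\rho=\rho(y)$ and $\bar\rho=\rho-\rho^{1/4}$.

\emph{Step 1: a new partner for $y$.} For $y\notin\Omega$ put $S(y)=T(y)$. For $y\in\Omega$, let $\D^{1/2}S(y)$ be the point of $\El(\bar\rho)$ nearest to $y$. By \eqref{Tb} and \eqref{bad}, for all $y$,
\begin{equation}\label{Sb}
|S(y)|\le\rho(y)+c,\qquad|y-\D_1^{1/2}S(y)|\ll\rho(y)^{9/4}.
\end{equation}
We claim that
\begin{equation}\label{Scost}
|y-\D^{1/2}S(y)|\le\max\{\Lambda(y),\rho(y)^2/3\}\qquad\text{if }\rho(y)\ge\rho_0.
\end{equation}
Outside $\Omega$ this is Lemma~\ref{Lmap}. Let $y\in\Omega$, and suppose that the left side, which we call $a$, is positive. Then $a=\la u,y\ra-\bar\rho\sigma$ for a unit vector $u$, where $\sigma=\sigma(u)$.

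If $\sigma\le5\rho/4$, then \eqref{up} with $t=1$, $h=4u/5$ gives $a\le2\rho^2$. Hence $\bar\rho-\frac34\sigma\ge\rho/20\ge\sqrt a/40$, and so $a\le\Lambda(y)$.

If $\sigma>5\rho/4$, then \eqref{up} with $t=1$, $h=\rho u/\sigma$ gives $\la u,y\ra\le\rho\sigma+\rho^2/6+c$. By \eqref{bad},
$$
\bar\rho\sigma<\la u,y\ra\le(\rho-\rho^{3/4})\,\sigma+\rho^{9/4},
$$
so $\sigma\ll\rho^{3/2}$. Thus $a\le\rho^2/6+O(\rho^{7/4})$, and \eqref{Scost} is proved.

\emph{Step 2: a new partner for $T(y)$.} Let $y\in\Omega$. The point $\D^{1/2}T(y)$ lies in $\El(\rho+c)$ and is within $O(\rho^{9/4})$ of a point of $\El(\rho-\rho^{3/4})$. Moving it the fraction $2\rho^{-1/2}$ of the way to that point brings it into $\El(\bar\rho)$. The distance travelled is $O(\rho^{7/4})$. Lemma~\ref{Llow} with $r=\bar\rho$ therefore gives a point $R(y)$ with
\begin{equation}\label{Rb}
\rho(R(y))<\bar\rho+c,\qquad|R(y)-\D^{1/2}T(y)|+1<(1-\kappa/2)\,\rho^2/2.
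\end{equation}
To make $R$ measurable, take the first point satisfying \eqref{Rb} in a fixed dense sequence.

\emph{Step 3: the exchange.} Fix a smooth probability density $U$ supported in the unit ball. Define
$$
\Gamma\{dy,dy'\}=\mathbf 1_\Omega(y)\,p(y)\,U(y'-R(y))\,dy\,dy',
$$
and let $p^*$ be the density of its second marginal. Let $\phi$ be the centered Gaussian density with covariance $\D_1$.

Let $y\in\Omega$ and $|y'-R(y)|\le1$. Put $w_1=\D_1^{1/2}S(y)$ and $w_0=\D_1^{1/2}S(y')$, and let $w$ be within distance one of the segment $[w_0,w_1]$. Since $|\nabla\rho|\ll1$, we have $\rho(y')\le\bar\rho+c$. By \eqref{Sb} and convexity, $|\D_1^{-1/2}w|\le\bar\rho+c$. Together with \eqref{Tb}, \eqref{Sb} and \eqref{Rb}, this gives, for large $\rho_0$,
\begin{equation}\label{room}
\begin{gathered}
p(y)\le e^{-\rho}\min\{p(y'),\,(\phi*U)(w)\},\\
\max\{|y'-y|,\,|w-y|,\,|w_1-w_0|\}\le\rho^3.
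\end{gathered}
\end{equation}
Moreover, for every fixed $x\in\R^d$,
\begin{equation}\label{small}
\int_{\{y\in\Omega:\,|y-x|\le\rho(y)^3\}}\rho(y)^3e^{-\rho(y)}\,dy\ll e^{-\rho_0/3}\int e^{-|y-x|^{1/3}/3}\,dy\ll e^{-\rho_0/3}.
\end{equation}
Define the smooth vector field
$$
j(w)=\int(w_1-w_0)\int_0^1U\big(w-w_0-s(w_1-w_0)\big)\,ds\,d\Gamma.
$$
Its divergence is $-\int(U(w-w_1)-U(w-w_0))\,d\Gamma$. By \eqref{room} and \eqref{small}, we can now fix $\rho_0$ so that everywhere
\begin{equation}\label{cong}
p^*\le p,\qquad|j|+|\operatorname{div}j|\le\tfrac12\,\phi*U.
\end{equation}

Let the law of a pair $(Y,Z^*)$ be the sum of two measures:
\begin{itemize}
\item the image of $(p-p^*)\,dy$ under $y\mapsto(y,S(y))$;
\item the image of $\Gamma$ under $(y,y')\mapsto(y',T(y))$.
\end{itemize}
Then $Y$ has density $p$. On both parts put $L=(1-\kappa/2)\rho(y)^2/2$. On each part the distribution of $y$ is dominated by $p$. So Lemma~\ref{Llev}, \eqref{Tb}, \eqref{Scost} and \eqref{Rb} give
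\begin{equation}\label{cost}
\E e^{(1+\kappa/2)L}\ll1,\qquad|Y-\D^{1/2}Z^*|\le\max\{\Lambda(Y),L\}+c.
\end{equation}

\emph{Step 4: correction of the marginal.} Since $S=T$ outside $\Omega$, the law of $\D_1^{1/2}Z^*$ is
$$
\mu=\phi\,dx+\int(\delta_{w_1}-\delta_{w_0})\,d\Gamma.
$$
Thus $\mu*U=\phi*U-\operatorname{div}j$. We use Moser's interpolation \cite{Mos}. By \eqref{cong}, the densities $\phi_s=\phi*U-s\operatorname{div}j$, $0\le s\le1$, are positive. They satisfy the continuity equation with the smooth velocity $j/\phi_s$, whose norm is at most one. Hence $\phi*U$ and $\mu*U$ can be coupled at distance at most one almost surely. Convolution with $U$ also moves points by at most one. By the gluing lemma, there is a standard Gaussian vector $Z$ with
$$
|\D^{1/2}(Z-Z^*)|\le|\D_1^{1/2}(Z-Z^*)|\le3.
$$

Gluing once more, we may assume that $Y=\xi+\B^{1/2}Z_0$, where $Z_0$ is standard Gaussian and independent of $\xi$. The vector $\eta=\D^{1/2}Z$ has law $\Phi_F$. By \eqref{cost} and the Lipschitz property of $\Lambda$,
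$$
|\xi-\eta|\le\max\{\Lambda(\xi),L\}+c\,(1+|Z_0|).
$$
If $a,b\ge0$ and $0\le t\le a+b$, then $\psi_d(t)\ll\psi_d(a)e^{2b}$. Therefore
$$
\E\psi_d(|\xi-\eta|)\ll\E\psi_d(\Lambda(\xi))\,e^{c|Z_0|}+\E\psi_d(L)\,e^{c|Z_0|}.
$$
The first term is $O(1)$ by independence and Lemma~\ref{Lend}. The second is $O(1)$ by H\"older's inequality and \eqref{cost}.
\end{proof}

\section{Proof of Theorem \ref{T2}}

Again let $\tau=1$.

a) Sufficiency follows from Theorem~\ref{T1}. To prove necessity, let $r$ be large, let $\vartheta$ be uniform on the unit sphere, and put $m=c_5/\psi_d(r)$. Consider the centered infinitely divisible distribution $F$ with
$$
\varphi(z)=\frac1{2r}\sum_{i=1}^dz_i^2+m\,\big(\E e^{r\la z,\vartheta\ra}-1\big).
$$
Its covariance $\D=(1/r+mr^2/d)\,\I$ lies between $\I/r$ and $2\I/r$. Since $\E e^{r\vartheta_1}\ll r^{-(d-1)/2}e^r$, for $|z|<1$ we have
$$
|d_ud_v^2\varphi(z)|\le mr^3\,|u|\,|v|^2\,\E e^{r\vartheta_1}\le c\,c_5\,|u|\,|v|^2/r.
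$$
So $F\in\A_d(1)$ if $c_5$ is small enough.

Let $(\xi,\eta)$ be any coupling of $F$ and $\Phi_F$. Considering the event that the Poisson component has exactly one jump, we get $\Pb\{|\xi|\ge r-1\}\ge m/2$. On the other hand, $\Pb\{|\eta|>3\}\ll e^{-2r}=o(m)$. Hence $\Pb\{|\xi-\eta|\ge r-4\}\ge m/4$, and
$$
K_\psi(F,1)\ge\tfrac14\,m\,\psi(r-4)\gg\psi(r-4)/\psi_d(r-4).
$$
If the left side is bounded on the class, then $\psi/\psi_d$ is bounded for large arguments. On bounded intervals it is bounded because $\psi$ is nondecreasing.

b) Let $\varepsilon$ be the least eigenvalue of $\D$. Take the L\'evy measure $\varepsilon x^{-5}e^{-x}\,dx$, $x\ge1$, on the first coordinate axis. Its second moment is less than $\varepsilon$, so a Gaussian component can be added to obtain a centered infinitely divisible $F$ with covariance $\D$. For $|z|<1$,
$$
|d_ud_v^2\varphi(z)|\le\varepsilon\,|u|\,|v|^2\int_1^\infty x^{-2}\,dx\le|u|\,\la\D v,v\ra,
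$$
so $F\in\A_d(1)$. Here $\E e^{\lambda'|\xi|}=\infty$ for every $\lambda'>1$, while $\eta$ has all exponential moments. By H\"older's inequality, $\E e^{\lambda|\xi-\eta|}=\infty$ for every coupling and every $\lambda>1$.\qed

\end{document}
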